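\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ima}{\operatorname{Im}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\hth}{\hat{\theta}}

\begin{document}

\title{\bf Logistic Regression with Small Berkson Errors:\\ the Exact Minimax Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study logistic regression on an exposure that has an unknown distribution on a bounded interval and is
subject to both classical and Berkson errors. The classical errors are supersmooth, and the scale $\sigma$ of
the Berkson errors tends to zero with the sample size $n$. Without Berkson errors, the coefficients can be
estimated at the parametric rate. We show that this rate survives if and only if $\sigma\le n^{-c}$ for some
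$c>0$, and that Berkson errors which vanish more slowly can rule out every polynomial rate. We also find the
exact exponent. If both errors are normal, the minimax mean squared error is $n^{-2\kappa/(1+\kappa)+o(1)}$, where
$$
\kappa=\min\left\{1,\ 2\ln\big(1+\ln(1/\sigma)+\sigma\sqrt{\ln n}\big)\big/\ln\ln n\right\},
$$
so the risk is not monotone in $\sigma$. For $\sigma\le(\ln n)^{-6}$, the exponent is the same for all bounded
Berkson densities with an exponential moment. One estimator, which has no bandwidth, attains all of these rates.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In occupational and radiation epidemiology, the exposure $W$ of an individual is seldom observed. One records a
noisy measurement $Y$ of a latent variable $X$, such as the concentration of dust at a work place, and the
individual exposure fluctuates around $X$. Thus,
\begin{equation}\label{eq:model}
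Y=X+\xi,\qquad W=X+\eta,
\end{equation}
where $\xi$ is the classical error, $\eta$ is the error introduced by Berkson (1950), and $X,\xi,\eta$ are
independent. The pdfs $f_\xi$ and $f_\eta$ are known, while the pdf $f_X$ is not. Berkson errors are called small if
\begin{equation}\label{eq:small}
f_\eta(x)=\sigma^{-1}g(x/\sigma),\qquad 0<\sigma=\sigma_n\to0 .
\end{equation}

Delaigle (2007) noticed that Berkson errors make the density of $W$ easier to estimate, and Long {\it et al.}
(2016) examined the choice of the bandwidth when $\xi=0$. Rimal and Pensky (2018) asked how much small Berkson
errors change the attainable precision. For the density of $W$, their risk bounds say that Berkson errors above
a threshold regularize the problem, and that errors below it leave the rate as it is for $\sigma=0$. For normal
$\xi$, their threshold is of the order $(\ln n)^{-1/2}$.

The application that motivates this question is the assessment of a health hazard, and there the final target is
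the dose--response curve. In the standard model, one observes i.i.d. pairs $(Y_i,Z_i)$, $i=1,\dots,n$, where
$Z\in\{0,1\}$ indicates the disease and
\begin{equation}\label{eq:logit}
\mathbb{P}(Z=1\mid X,\xi,\eta)=\Lambda(\theta_1+\theta_2W),\qquad \Lambda(u)=e^u/(1+e^u).
\end{equation}
Regression with both types of errors was studied by Reeves {\it et al.} (1998), Mallick {\it et al.} (2002) and
Carroll {\it et al.} (2007), among others. If $\eta=0$ and $\xi$ is normal, the conditional score of Stefanski
and Carroll (1987) estimates $\theta=(\theta_1,\theta_2)$ at the parametric rate with no model for $f_X$. For
more general regression functions, Tsiatis and Ma (2004) constructed root-$n$ consistent estimators under
regularity conditions. Butucea and Taupin (2008) obtained upper bounds, and sufficient conditions for the
parametric rate, by multiplying the regression function by a weight that makes it smoother. As far as we know,
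the minimax rate in the model \eqref{eq:model}--\eqref{eq:logit} has not been found. Since the rate is parametric
for $\sigma=0$, and small Berkson errors are harmless in density estimation, one might expect it to remain parametric.

We determine the exponent of the minimax risk and show that this expectation is wrong. Suppose that both errors
are normal. As $\sigma$ decreases to $(\ln n)^{-1/2}$, the mean squared error deteriorates from $n^{-1+o(1)}$ to
$n^{-o(1)}$. It stays at this level for $\sigma=(\ln n)^{-t}$ with any $t\ge1/2$, although such errors do not
affect the bounds of Rimal and Pensky (2018). It then recovers, and it becomes parametric only when $\sigma$ is
bounded by a negative power of $n$. The recovery follows the same law for all bounded densities $g$ with an
exponential moment. The classical errors need not be normal.

The problem reduces to approximating the regression function by ratios of entire functions. The duality between
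lower bounds and approximation is well known (Lepski {\it et al.} (1999), Cai and Low (2011), Polyanskiy and Wu
(2019)), and analytic continuation was used in deconvolution and mixture models by Meister (2007) and Teh and
Polyanskiy (2023). The main new step is a sharp bound on the quality of such ratios (Lemma~\ref{lem:main}). One
half of its proof borrows the idea of reflecting zeros from the theory of Pad\'e approximants (Stahl (1986),
Gonchar and Rakhmanov (1987)). The other half starts from a known functional equation for the logistic-normal
integral (Mordell (1933), Pirjol (2013)).

Throughout, $f^*(s)=\int e^{isx}f(x)dx$, $\|F\|_J=\sup_J|F|$ and $M_F(r)=\max_{|z|\le r}|F(z)|$. We put
$$
L=\ln n,\qquad \ell=\ln\ln n,\qquad I=[-1,1],
$$
and always take $n$ large enough. The letters $c$ and $C$ stand for positive constants that may change from line
to line and do not depend on $n$. Zeros are counted with multiplicities.

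Section~\ref{sec:construction} defines the estimator and lists the assumptions. Section~\ref{sec:error} states
the results, Section~\ref{sec:discussion} discusses them, and Section~\ref{sec:proofs} contains the proofs.

\section{Construction of the estimator}
\label{sec:construction}

Fix $A>1$. We assume that $|X|\le A$ and that $\theta\in\Theta=[-A,A]\times[1/A,A]$. By \eqref{eq:logit},
\begin{equation}\label{eq:P}
p_\theta(x):=\mathbb{P}(Z=1\mid X=x)=P(\theta_1+\theta_2x),\qquad
P(u)=\int\Lambda(u+\tau s)g(s)\,ds,
\end{equation}
where $\tau=\theta_2\sigma$. For $j=0,1$ and a probability measure $\mu$ on $[-A,A]$, let
$$
\hat\psi_j(s)=\frac1n\sum_{l=1}^nZ_l^{\,j}e^{isY_l},\qquad
\psi_j(s;\theta,\mu)=f_\xi^*(s)\int e^{isx}p_\theta(x)^j\,d\mu(x),
$$
with the convention $0^0=1$, and let
$$
\mathcal D^2(\theta,\mu)=\sum_{j=0}^1\int\frac{|\hat\psi_j(s)-\psi_j(s;\theta,\mu)|^2}{1+s^2}\,ds .
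$$
The estimator $(\hth,\hat\mu)$ is any measurable minimizer of $\mathcal D$ over $\theta\in\Theta$ and all such
$\mu$. It exists because $\mathcal D$ is continuous on a compact metric space. Denote by $\varepsilon_n$ the value
of $\mathcal D$ at the true parameters. Since $\hat\psi_j$ is unbiased,
\begin{equation}\label{eq:eps}
\EE\,\varepsilon_n^2\le2\pi/n .
\end{equation}
We work under the following assumptions.

\medskip\noindent
{\bf (A1)} The pdf $f_\xi$ is positive and extends to an entire function. For some $b>1$, $q=b/(b-1)$, and
positive $d,c_\xi,C_\xi$, one has, for all $s\in\RR$ and $z\in\mathbb C$,
$$
|f_\xi^*(s)|\ge c_\xi e^{-d|s|^b},\qquad
\int\frac{|f_\xi(y-z)|^2}{f_\xi(y)}\,dy\le C_\xi e^{C_\xi|z|^q}.
$$

\noindent
{\bf (A2)} The pdf $g$ is bounded, and $\int e^{c_g|s|}g(s)ds<\infty$ for some $c_g>0$.

\medskip\noindent
{\bf (A3)} $f_X$ belongs to the class $\mathcal F$ of pdfs $f$ that vanish outside $[-A,A]$ and satisfy
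$\int|f^*(s)|^2(1+s^2)^kds\le B_0^2$, where $k\ge0$. The radius $B_0$ is so large that this inequality is strict
for some $f_0\in\mathcal F$ that is bounded away from zero on $I$.

\medskip
The first inequality in (A1) is used for the upper bounds and the second one for the lower bounds. Normal errors
satisfy (A1) with $b=q=2$, since the integral equals $\exp(|z|^2/\mathrm{Var}\,\xi)$. So do symmetric stable
errors of index $b\in(1,2)$. Indeed, $f_\xi(y)\ge c(1+|y|)^{-1-b}$, and two integrations by parts in the
inversion formula give $|f_\xi(y-z)|\le Ce^{C|z|^q}/(1+y^2)$.

\section{Estimation error}
\label{sec:error}

Define the maximal risk of $\hth$ and the minimax risk by
$$
\hat\Delta_n=\sup_{\theta\in\Theta,\,f_X\in\mathcal F}\EE|\hth-\theta|^2,\qquad
\Delta_n=\inf_{\tilde\theta}\sup_{\theta\in\Theta,\,f_X\in\mathcal F}\EE|\tilde\theta-\theta|^2,
$$
where the infimum is over all estimators. We distinguish three cases:
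\begin{center}
\begin{tabular}{lll}
I) & any $g$, and $\sigma\le L^{-6}$; & $\rho=1+\ln(1/\sigma)$,\\
II) & $g$ has a compact support; & $\rho=1+\ln(1/\sigma)$,\\
III) & $g$ is the standard normal pdf; & $\rho=1+\ln(1/\sigma)+\sigma\sqrt L$.
\end{tabular}
\end{center}
In each of them, put
\begin{equation}\label{eq:kappa}
\kappa_n=\min\left\{1,\ \frac{b}{b-1}\cdot\frac{\ln\rho}{\ln\ln n}\right\}.
\end{equation}
All statements below assume \eqref{eq:small} and (A1)--(A3).

The first lemma bounds the error of $\hth$ by a bias term and a stochastic term. For a continuous integrable
function $\Phi$, write $\|\Phi\|_\xi^2=\int|\Phi^*(s)/f_\xi^*(s)|^2(1+s^2)\,ds$.

\begin{lemma}\label{lem:upper}
For any real $\Phi$ and $\Psi$ with finite norms $\|\cdot\|_\xi$, which may depend on $\hth$ and $\theta$,
$$
\Big|\int\Phi\,(p_\theta-p_{\hth})f_X\Big|\le
2\|\Phi p_{\hth}+\Psi\|_{[-A,A]}+\varepsilon_n\big(\|\Phi\|_\xi+\|\Psi\|_\xi\big).
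$$
\end{lemma}

The second lemma is a converse: if some estimator is accurate, then a pair with a small bias and a controlled
growth exists.

\begin{lemma}\label{lem:dual}
Let $\tau=\sigma$ in \eqref{eq:P}. There is $c_0>0$ with the following property. If $0<\delta\le A-1$ and
$\Delta_n<c_0\delta^2$, then there are entire functions $U$ and $V$ such that
$$
|U(z)|+|V(z)|\le Ce^{C|z|^q},\qquad S:=\|U\|_{[-A,A]}\ge\frac{c}{\delta\sqrt n},\qquad
\|UP+V\|_I\le L^C\delta S .
$$
\end{lemma}

The third lemma shows how good such a pair can be. It is needed for both the lower and the upper bound.

\begin{lemma}\label{lem:main}
Consider Case I or III, with $\kappa_n\to\kappa<1$ and $\sigma/A\le\tau\le A\sigma$. Fix $K>0$ and put
$R=L^{1/q}/\ell$. Let entire functions $U,V$ and numbers $S,B,T\in[n^{-K},n^K]$, all depending on $n$, satisfy
$$
\|U\|_I\le S,\qquad\|UP+V\|_I\le B,\qquad M_U(R)+M_V(R)\le T .
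$$
Then
\begin{equation}\label{eq:main}
M_U(\rho)^2\le n^{o(1)}\,(SB)^{1-\kappa}\,T^{2\kappa}.
\end{equation}
\end{lemma}

These statements lead to the main result.

\begin{theorem}\label{th:exponent}
In each of the Cases I, II and III, with $\kappa_n$ given by \eqref{eq:kappa},
$$
\Delta_n=n^{-\frac{2\kappa_n}{1+\kappa_n}+o(1)}\qquad\text{and}\qquad
\hat\Delta_n=n^{-\frac{2\kappa_n}{1+\kappa_n}+o(1)} .
$$
\end{theorem}

The next theorem separates the parametric rate from the nearly parametric ones. It holds for every $g$ that
satisfies (A2) and every sequence $\sigma_n\to0$.

\begin{theorem}\label{th:parametric}
One always has $\Delta_n\ge c/n$. If $\liminf\ln(1/\sigma_n)/\ln n>0$, then $\hat\Delta_n\le C/n$. Along any
subsequence on which $\ln(1/\sigma_n)/\ln n\to0$, one has $n\Delta_n\to\infty$.
\end{theorem}

Table~\ref{tab:rates} lists the resulting rates for normal classical errors.

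\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|c|c|}
\hline
$\sigma$ & range of $t$ & normal $g$ & compactly supported $g$\\ \hline
$(\ln n)^{-t}$ & $0<t<1/2$ & $n^{-\frac{1-2t}{1-t}+o(1)}$ & $n^{-o(1)}$\\ \hline
$(\ln n)^{-t}$ & $t\ge1/2$ & \multicolumn{2}{c|}{$n^{-o(1)}$}\\ \hline
$\exp\{-(\ln n)^t\}$ & $0<t<1/2$ & \multicolumn{2}{c|}{$n^{-\frac{4t}{1+2t}+o(1)}$}\\ \hline
$\exp\{-(\ln n)^t\}$ & $1/2\le t<1$ & \multicolumn{2}{c|}{$n^{-1+o(1)}$, but $n\Delta_n\to\infty$}\\ \hline
$n^{-t}$ & $t>0$ & \multicolumn{2}{c|}{of the order $n^{-1}$}\\ \hline
\end{tabular}
\caption{The minimax risk $\Delta_n$ for $b=2$. The last three rows, and the second row with $t\ge6$, hold for
every $g$ that satisfies (A2).}
\label{tab:rates}
\end{table}

\section{Discussion}
\label{sec:discussion}

The two terms $\ln(1/\sigma)$ and $\sigma\sqrt{\ln n}$ in $\rho$ correspond to two different effects. If
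$\sigma=0$, the only singularities of the regression function are poles, and the weight $1+e^u$ cancels them.
Berkson errors smear every pole along a horizontal line. To cancel a smeared pole up to an error $n^{-c}$, the
weight needs about $\ln n/\ln(1/\sigma)$ zeros near it, while the data can support only about $\ln n/\ln\ln n$
zeros in total. Hence, roughly $\ln(1/\sigma)$ poles can be removed. On the other hand, normal Berkson errors
smooth out the poles within the distance $\sigma\sqrt{\ln n}$ of the origin. This is the regularization that
Rimal and Pensky (2018) found in density estimation. For $\sigma=(\ln n)^{-t}$ with $t\ge1/2$, both effects are
weak and no polynomial rate is possible.

The exponent does not depend on the smoothness $k$ of $f_X$. The lower bounds apply to the slope $\theta_2$ alone,
since the two hypotheses in the proof of Lemma~\ref{lem:dual} have the same intercept. The factor $2/(1+\kappa)$
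comes from rational approximation: with Taylor polynomials in place of Pad\'e approximants, the proof of the
upper bound gives only $n^{-\kappa+o(1)}$. The estimator does not compute these approximants, and it does not use
$k$, $B_0$ or $\kappa_n$.

The results have limits. The exponent involves $\ln\ln n$, so it should not be read as a numerical prediction for
moderate samples. We have not determined the factors $n^{o(1)}$. We also do not treat unbounded $X$, or the
exponent for $\sigma>(\ln n)^{-6}$ when $g$ is neither normal nor compactly supported.

\section{Proofs}
\label{sec:proofs}

The function $\Lambda$ has simple poles with residue one at $z_j=i\pi(2j+1)$, $j\in\mathbb Z$. It is bounded at any
fixed distance from the poles, and $|\Lambda|\le1$ for $|\Ima u|\le\pi/2$.

We use the two-constants theorem (Ransford (1995)). Let $F$ be holomorphic in a bounded domain and continuous on
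its closure, with $|F|\le M$. If $|F|\le\epsilon\le M$ on a part of the boundary that has harmonic measure
$\omega$ at $z$, then $|F(z)|\le\epsilon^\omega M^{1-\omega}$. The Green function of the complement of a fixed
interval $J$ is $\ln(1+|z|)+O(1)$. Therefore, for entire $F$ and $1\le r\le R/C$,
\begin{equation}\label{eq:three}
M_F(r)\le\|F\|_J^{1-t}M_F(R)^t,\qquad t=\ln(Cr)/\ln R,
\end{equation}
where $C$ depends on $J$ only. Lemmas \ref{lem:zeros} and \ref{lem:sep} are proved in Section~\ref{subsec:suppl}.

\subsection{Proofs of the statements in the paper}

\noindent{\bf Proof of Lemma \ref{lem:upper}.}
By the triangle inequality, the true and the fitted functions $\psi_j$ differ by at most $2\varepsilon_n$ in
$L^2(ds/(1+s^2))$. Fourier inversion and the Cauchy--Schwarz inequality give
$$
\Big|\int(\Phi p_\theta+\Psi)f_X-\int(\Phi p_{\hth}+\Psi)\,d\hat\mu\Big|
\le\varepsilon_n\big(\|\Phi\|_\xi+\|\Psi\|_\xi\big).
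$$
It remains to write $\Phi(p_\theta-p_{\hth})=(\Phi p_\theta+\Psi)-(\Phi p_{\hth}+\Psi)$. \qed

\bigskip
\noindent{\bf Proof of Lemma \ref{lem:dual}.}
Let $\nu=\lceil k\rceil+1$, and let $\mathcal H$ be the set of real $\chi\in C^\nu(\RR)$ that vanish outside $I$
and satisfy $\|\chi\|_{C^\nu}\le c_1$. For small $c_1$, every $\chi\in\mathcal H$ has $|\chi'|\le f_0$ and
$f_0+\chi'\in\mathcal F$. We compare the parameters $((0,1+\delta),f_0)$ and $((0,1),f_0+\chi')$. Their regression
functions are $\tilde P=p_{(0,1+\delta)}$ and $P$. Put $f_Y=f_0*f_\xi$ and
$$
d_0=\chi'*f_\xi,\qquad d_1=\big\{(P-\tilde P)f_0+P\chi'\big\}*f_\xi .
$$
Since $\tilde P$ is bounded away from $0$ and $1$ on $[-A,A]$, the chi-square divergence between the two laws of
$(Y,Z)$ is at most $C\int(d_0^2+d_1^2)/f_Y$. If this integral is at most $1/n$ for some $\chi$, the two-point
bound (Tsybakov (2009), Theorem 2.2) yields $\Delta_n\ge c_0\delta^2$. This defines $c_0$.

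Under the assumption of the lemma, the convex set $\{(d_0,d_1):\chi\in\mathcal H\}$ thus lies at a distance of at
least $n^{-1/2}$ from the origin of $L^2(1/f_Y)\times L^2(1/f_Y)$. Hence, there are real $\phi_0,\phi_1$ with
$\int(\phi_0^2+\phi_1^2)f_Y=1$ and $\int(\phi_0d_0+\phi_1d_1)\ge n^{-1/2}$ for all $\chi\in\mathcal H$. Define
$$
U(z)=\int\phi_1(y)f_\xi(y-z)dy,\qquad V(z)=\int\phi_0(y)f_\xi(y-z)dy,\qquad E=UP+V .
$$
By Jensen's inequality, $1/f_Y(y)\le\int f_0(x)/f_\xi(y-x)\,dx$. Together with (A1) and the Cauchy--Schwarz
inequality, this gives the bound on the growth, and $U,V$ are entire by Morera's theorem. Further,
$\int U(P-\tilde P)f_0-\int E'\chi\ge n^{-1/2}$. Since $\mathcal H$ is symmetric and $|P-\tilde P|\le C\delta$ on
$[-A,A]$,
\begin{equation}\label{eq:dual}
n^{-1/2}+\sup_{\chi\in\mathcal H}\Big|\int E'\chi\Big|\le C\delta S .
\end{equation}

The function $E'$ is holomorphic and bounded in a fixed neighborhood of $I$. Thus, $\|E'-\Pi\|_I\le1/n$ for a real
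polynomial $\Pi\not\equiv0$ of degree at most $CL$. By Markov's inequality for derivatives of polynomials, the function
$\chi=L^{-C}(1-x^2)_+^{\nu+1}\Pi/\|\Pi\|_I$ belongs to $\mathcal H$ if $C$ is large. By the same inequality,
$|\Pi|\ge\|\Pi\|_I/2$ on a subinterval of $I$ of length $cL^{-2}$, so $\int\Pi\chi\ge L^{-C}\|\Pi\|_I$. Now
\eqref{eq:dual} yields $\|E'\|_I\le L^C\delta S$. To finish, replace $V$ by $V-E(0)$, which preserves the bound on
the growth. \qed

\bigskip
\noindent{\bf Proof of Lemma \ref{lem:main}.}
Put $r=\rho\ell^3=L^{\kappa/q+o(1)}$ and $M=M_U(r)$. We prove \eqref{eq:main} with $M$ in place of $M_U(\rho)$.
We may assume that $S,B\le T$ and $M\ge n^{-K}$. Since $\ln M_U(e^x)$ is convex in $x$ and $\ln(R/r)\ge c\ell$,
\begin{equation}\label{eq:doubling}
M_U(4r)\le Me^N,\qquad N=CL/\ell .
\end{equation}
It suffices to consider the following two situations.

\medskip
\noindent{\bf (a) $\sigma\le L^{-6}$.}
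Define $P_0$ as in \eqref{eq:P}, but with the integral taken over $|s|\le L^2$, and let $E_0=UP_0+V$. By (A2),
$\|E_0\|_I\le2B$. The function $E_0$ is holomorphic outside the horizontal segments
$\Gamma_j=z_j+[-\tau L^2,\tau L^2]$, whose lengths are $O(L^{-4})$. Choose a multiple $R_1$ of $2\pi$ in
$[R/8,R/5]$. From now on, $j$ runs over the indices with $|z_j|<R_1$. For any entire $\tilde U$ and any integer
$m\ge0$, the residue theorem gives
\begin{equation}\label{eq:residue}
\frac1{2\pi i}\Big(\oint_{|u|=R_1}-\oint_{|u|=1/\ell}\Big)\frac{E_0(u)\tilde U(u)}{u^m}\,du
=\sum_j\int_{|s|\le L^2}\frac{(U\tilde U)(z_j-\tau s)}{(z_j-\tau s)^m}\,g(s)\,ds .
\end{equation}
We shall choose $\tilde U$ so that there is no cancellation on the right.

Let $\mathcal Z_j$ be the collection of zeros of $U$ in the disc $|\zeta-z_j|<L^{-2}$, and let $k_j$ be their
number. Take $e_j\in\{0,1\}$ so that $k_j+e_j$ is even. For $\zeta\in\mathcal Z_j$, let $\zeta'=\bar\zeta+2z_j$ be
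its reflection in the line that contains $\Gamma_j$. Define the entire functions $U_0$ and $\tilde U$ by
$$
U(u)=U_0(u)\prod_j\prod_{\zeta\in\mathcal Z_j}(u-\zeta),\qquad
\tilde U(u)=\overline{U_0(-\bar u)}\,\prod_j\Big[(u-z_j)^{2e_j}\prod_{\zeta\in\mathcal Z_j}(u-\zeta')\Big].
$$
Apply Lemma~\ref{lem:zeros}(i) with the radius $R/4$, for which $M_U(R)/M_U(R/4)\le n^{2K}$. It shows that
$\sum k_j\le CL$ and that $\ln|U_0|\ge-CL\ell$ for $|u-z_j|\le L^{-2}/2$. Also, $|U_0|\le T$ for $|u|\le R$ by the
maximum principle. The gradient estimate for harmonic functions then gives $|U_0'/U_0|\le CL^3\ell$ on $\Gamma_j$.
Hence, $U_0=(1+o(1))U_0(z_j)$ on $\Gamma_j$, uniformly in $j$.

Let $m\le L$ be a multiple of four, and let $u=z_j-\tau s\in\Gamma_j$. Then $U(u)\tilde U(u)u^{-m}$ is the product
of the following factors.
\begin{itemize}
\item The factor $U_0(u)\overline{U_0(-\bar u)}\,u^{-m}$. Its argument is $o(1)$, since $-\bar u\in\Gamma_j$.
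\item The factors with the index $j$. Their product is $(\tau s)^{2e_j}\prod_{\mathcal Z_j}|u-\zeta|^2\ge0$.
\item For each $l\ne j$, exactly $2(k_l+e_l)$ factors of the form $(z_j-z_l)(1+O(L^{-2}))$. Here, $z_j-z_l$ is
imaginary and $2(k_l+e_l)$ is a multiple of four. As $e_l\le k_l$, the argument of the product over all $l\ne j$
is $O(1/L)$.
\end{itemize}
The same factorization shows that $|\tilde U(u)|\ge(1-o(1))\,\tau^2s^2|U(u)|$. Therefore,
$$
\Rea\big\{U(u)\tilde U(u)u^{-m}\big\}\ge\tfrac12\,\tau^2s^2|U(u)|^2|u|^{-m}\qquad\text{on every }\Gamma_j .
$$
Note that $\ln(1/\tau)\le C\rho=o(L)$. Apply Lemma~\ref{lem:zeros}(ii) with \eqref{eq:doubling} and with $g$
conditioned on $|s|\le L^2$, and then use Jensen's inequality. Keeping one term of the sum, we find that the real
part of \eqref{eq:residue} is at least $n^{-o(1)}M^2r^{-m}$.

Now consider the left side of \eqref{eq:residue}. Both circles stay at a distance of at least $2$ from the poles.
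On them, $|\tilde U(u)|\le2(2R_1)^{2R_1}|U(-\bar u)|=n^{o(1)}|U(-\bar u)|$. On the outer circle, $|E_0|\le CT$.
In either half of the unit disc, the harmonic measure of $I$ at the points $|u|=1/\ell$ is $1-O(1/\ell)$. Hence,
$|U|\le n^{o(1)}S$ and $|E_0|\le n^{o(1)}B$ on the inner circle. Altogether,
$$
M^2\le n^{o(1)}\big\{SB\,(r\ell)^m+T^2(r/R_1)^m\big\}.
$$
Let $m$ be the largest multiple of four with $(R_1\ell)^m\le T^2/(SB)$, so that $m=O(L/\ell)$. Then both terms in
the braces are at most $L^C(SB)^{1-t}T^{2t}$, where $t=\ln(r\ell)/\ln(R_1\ell)\to\kappa$. This proves
\eqref{eq:main}.

\medskip
\noindent{\bf (b) $g$ is normal and $\sigma>L^{-6}$.}
Put $h=\tau^2$ and $E=UP+V$. The identity $\Lambda(u)=e^u(1-\Lambda(u))$ and a shift of the normal variable give
$$
P(u+h)+e^{-u-h/2}P(u)=1 .
$$
Consequently, $P$ cancels in the entire function
\begin{align}
D(u)&=U(u)E(u+h)+e^{-u-h/2}U(u+h)E(u)\nonumber\\
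&=U(u)U(u+h)+U(u)V(u+h)+e^{-u-h/2}U(u+h)V(u).\label{eq:D}
\end{align}
The first line gives $|D|\le CSB$ on $[-1/2,1/2]$, and the second one gives $M_D(R-1)\le n^{o(1)}T^2$. By
\eqref{eq:three}, $M_D(r)\le n^{o(1)}(SB)^{1-\kappa}T^{2\kappa}$. It remains to show that $M_D(r)\ge M^2e^{-CN}$.
Divide $U$ and $V$ by $M$, so that $M=1$ and $M_V(r)\le n^{2K}$.

\smallskip
{\it Choice of a rectangle.} Put $H=\rho\ell$. Choose independently and uniformly an odd multiple $y_0$ of $\pi$
in $[0,r/2]$, a point $x_0\in[0,\tau\sqrt N]$ and a number $H'\in[H,2H]$. The rectangle
$$
\mathcal R=\{u:\ x_0\le\Rea u\le x_0+h,\ \ |\Ima u-y_0|\le H'\}
$$
lies in the disc $|u|\le r$. Let $\zeta$ be one of the at most $CN$ zeros of $U$ in $|\zeta|<2r$. It belongs to
$\mathcal R$ with probability at most $\tau/\sqrt N$. Hence, the number $\nu$ of zeros in $\mathcal R$ has the mean
at most $C\tau\sqrt N=o(H)$.

Next, the nonnegative variable $\ln\{3r/\mathrm{dist}(\zeta,\partial\mathcal R)\}$ has a bounded mean. Indeed, if
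$|y_0-\Ima\zeta|>4H$, the distance is at least $|y_0-\Ima\zeta|/2$, and this event contributes $O(1)$. The opposite
event has probability $O(H/r)=O(\ell^{-2})$. Given $y_0$, the position of each side of $\mathcal R$ is uniform on an
interval of length at least $\tau$, so the conditional mean is at most $C\ln(r/\tau)\le C\ell$. By Markov's
inequality and Lemma~\ref{lem:zeros}(i), we can fix $\mathcal R$ so that
\begin{equation}\label{eq:rect}
4\pi\nu\le H/2,\qquad|U|\ge e^{-CN}\ \text{ on }\partial\mathcal R .
\end{equation}

{\it A test function.} Let $\lambda=2\pi^2/h$ and
$$
G_j(u)=\exp\Big\{\frac{(u-iy_0-2\pi ij)^2}{2h}\Big\},\qquad
\omega(u)=\exp\Big\{-\frac{2\pi i(u-iy_0)}h\Big\},
$$
so that $G_0\,\omega^j=e^{\lambda j^2}G_j$. Let $\sum_{j=0}^\nu a_j\omega^j$ be a nonzero multiple of
$\prod(\omega-\omega(\zeta))$, where $\zeta$ runs over the zeros of $U$ in $\mathcal R$. Normalize it so that the
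numbers $v_j=a_je^{2\lambda j^2}$ satisfy $\sum|v_j|^2=1$. Put
$$
G=G_0\Big(\sum_ja_j\omega^j\Big)\Big(\sum_l\bar a_l\omega^l\Big)
=\sum_{j,l=0}^{\nu}v_j\bar v_l\,e^{-\lambda(j-l)^2}G_{j+l}.
$$
The moduli of the coefficients with $j\ne l$ add up to at most $2\sum_{j\ge1}e^{-\lambda j^2}<1/2$. Every $G_j$ has
the integral $i\sqrt{2\pi}\,\tau$ along any vertical line. Thus, the integral of $G$ along such a line has the
modulus at least $\tau$.

In the strip $x_0\le\Rea u\le x_0+h$, one has $|G_j(u)|\le e^{2N}\exp\{-(\Ima u-y_0-2\pi j)^2/(2h)\}$. Hence, the
integral of $|G|$ along a vertical line in the strip is at most $C\tau e^{2N}$. Put $\epsilon=\exp\{2N-H^2/(8h)\}$ and
note that $\epsilon\le\exp(-c\ell^2L)$. By \eqref{eq:rect}, $|G|\le2\epsilon$ on the horizontal sides of $\mathcal R$,
and the part $|\Ima u-y_0|\ge H$ of the line contributes at most $C\tau\epsilon$ to the integral.

\smallskip
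{\it Conclusion.} Since $\omega$ has the period $h$ and $e^{iy_0}=-1$, one has $G(u+h)=-e^{u+h/2}G(u)$. The function
$F=GV/U$ is holomorphic on $\mathcal R$, and \eqref{eq:D} becomes
$$
\frac{G(u+h)D(u)}{U(u)U(u+h)}=G(u+h)+F(u+h)-F(u).
$$
Integrate this identity over the left side of $\mathcal R$. The integral of $G(u+h)$ has the modulus at least $\tau/2$.
By Cauchy's theorem, the integral of $F(u+h)-F(u)$ reduces to the integrals of $F$ over the horizontal sides, so it
is at most $he^{CN}n^{2K}\epsilon=o(\tau)$. By \eqref{eq:rect}, the integral of the left-hand side is at most
$\tau e^{CN}M_D(r)$. Therefore, $M_D(r)\ge e^{-CN}$. \qed

\bigskip
\noindent{\bf Proof of Theorem \ref{th:exponent}.}
By passing to subsequences, we may assume that $\kappa_n\to\kappa\in[0,1]$, and that either $\sigma\le L^{-6}$ for all
$n$ or $\sigma>L^{-6}$ for all $n$. We bound $\Delta_n$ from below and $\hat\Delta_n$ from above.

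\medskip
\noindent{\bf Lower bound.}
In Lemma~\ref{lem:dual}, $S\le C$, so its conclusion is impossible if $\delta\sqrt n$ is a small constant. Hence,
$\Delta_n\ge c/n$ for every $g$, which settles the case $\kappa=1$. Let $\kappa<1$ and $0<\gamma<1/2$, and suppose that
$\Delta_n<c_0n^{-2\gamma}$ along a subsequence. We have to show that $\gamma\le\kappa/(1+\kappa)$. Take $U,V,S$ from
Lemma~\ref{lem:dual} with $\delta=n^{-\gamma}$, and note that $M_U(R)+M_V(R)\le n^{o(1)}$.

\smallskip
{\it Cases I and III.} Since $\rho\to\infty$, one has $M_U(\rho)\ge S$. Lemma~\ref{lem:main} gives
$S^2\le n^{o(1)}(\delta S^2)^{1-\kappa}$. As $S\ge cn^{\gamma-1/2}$, it follows that
$\kappa(2\gamma-1)\le-\gamma(1-\kappa)$, which is the required inequality.

\smallskip
{\it Case II with $\sigma>L^{-6}$.} Here $\kappa=0$, and we derive a contradiction. The function $E=UP+V$ is holomorphic
outside the segments $z_j+[-C\sigma,C\sigma]$. By the residue theorem,
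\begin{equation}\label{eq:local}
\int|U(z_j-\sigma s)|^2g(s)\,ds=\frac1{2\pi i}\oint_{|u-z_j|=1}E(u)\,\overline{U(\bar u+2z_j)}\,du .
\end{equation}
Since $\|V\|_I\le2S$, inequality \eqref{eq:three} shows that $|U|+|V|\le n^{o(1)}S$ on every fixed disc.

Fix $r\ge10A$. Consider the disc $|u|<r_1$, where $r_1$ is a multiple of $2\pi$, from which $I$ and the discs
$|u-z_j|\le\epsilon$ are removed. Choose first a large $r_1$ and then a small $\epsilon$, both independent of $n$, so
that the harmonic measure of $I$ exceeds $2/3$ on the circles $|u-z_j|=1$ with $|z_j|\le r/2$. In this domain,
$|E|\le n^{o(1)}S$. Therefore, $|E|\le n^{-\gamma/2}S$ on those circles, and \eqref{eq:local} is at most
$n^{-\gamma/3}S^2$ for all such $j$.

On the other hand, \eqref{eq:doubling} holds with $M=M_U(r)\ge S$ for large $n$, by the same convexity argument, and
with a constant that does not depend on $r$. Since $\ln(1/\sigma)\le6\ell$, Lemma~\ref{lem:zeros}(ii) and Jensen's
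inequality show that \eqref{eq:local} is at least $n^{-C/r-o(1)}S^2$ for one of these $j$. For large $r$, this is a
contradiction.

\medskip
\noindent{\bf Upper bound.}
For $\kappa=0$ it is trivial, so let $\kappa>0$. Put $\tau=\hth_2\sigma$, $J=[-A-A^2,A+A^2]$ and
$$
r_0=\min(\rho,L^{1/q})/\ell^3=L^{\kappa/q+o(1)} .
$$
Steps 1 and 2 apply to an arbitrary sequence $\tau\in[\sigma/A,A\sigma]$, so their $o(1)$ terms are uniform in $\hth$.

\smallskip
{\it Step 1: removing the poles.} We construct a real polynomial $Q$ of degree $O(L/\ell^3)$ and a function $F$,
holomorphic for $|u|\le r_0$ and real on the real line, such that
\begin{equation}\label{eq:QF}
Q\ge1\ \text{on }\RR,\qquad M_Q(L)+M_F(r_0)\le n^{o(1)},\qquad\|QP-F\|_J\le1/n .
\end{equation}
If $g$ is normal and $\sigma\sqrt L\ge\ln(1/\sigma)$, take $Q=1$ and $F=P$. Indeed, $|P(u)|\le\exp\{|u|^2/(2\tau^2)\}$
and $r_0\le3\sigma\sqrt L/\ell^3$.

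Otherwise, $\lambda=\min\{\ln(1/\sigma),L^{1/q}\}$ satisfies $\lambda\ge r_0\ell^3/3$. For an integer $\nu\ge1$, let
\begin{equation}\label{eq:taylor}
P_\nu(u)=\sum_{j<\nu}\frac{\tau^j\Lambda^{(j)}(u)}{j!}\int s^jg(s)\,ds .
\end{equation}
One has $\int|s|^jg\le(Cj)^j$, and $|\Lambda^{(j)}|\le Cj!$ at a distance of at least $\pi$ from the poles. Hence,
$\|P-P_\nu\|_\RR\le(C\nu\tau)^\nu$, which is at most $n^{-2}$ for $\nu=\lceil4L/\lambda\rceil$. Take
$Q(u)=\prod(u-z_j)^\nu$, where the product is over $|z_j|<2\pi\lceil r_0\rceil$, and $F=QP_\nu$. On the circle
$|u|=2\pi\lceil r_0\rceil$, one has $|P_\nu|\le C$, and \eqref{eq:QF} follows from the maximum principle.

\smallskip
{\it Step 2: Pad\'e approximation.} Let $m=\lfloor qL/\{2(1+\kappa)\ell\}\rfloor$. If $\kappa<1$, choose a real polynomial
$U_1$ of degree at most $m$, with $M_{U_1}(r_0)=1$, such that the Taylor coefficients of $U_1F$ of the orders
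$m+1,\dots,2m$ vanish. This is possible because there are $m$ linear equations and $m+1$ unknowns. Let $-V$ be the Taylor
polynomial of $U_1F$ of degree $m$. If $\kappa=1$, let $U_1=1$ and let $-V$ be the Taylor polynomial of $F$ of degree $2m$.
In both cases, put $U=QU_1$. By \eqref{eq:QF} and Cauchy's estimates, for any fixed $C$,
\begin{align*}
\|UP+V\|_J&\le n^{o(1)}r_0^{-2m}+n^{-1}=:B=n^{-\frac{\kappa}{1+\kappa}+o(1)},\\
M_U(CL^{1/q})+M_V(CL^{1/q})&\le n^{o(1)}(L^{1/q}/r_0)^{m}=:T=n^{\frac{1-\kappa}{2(1+\kappa)}+o(1)} .
\end{align*}

The denominator $U$ does not degenerate, in the sense that
\begin{equation}\label{eq:nondeg}
\|U\|_I\ge n^{-o(1)} .
\end{equation}
For $\kappa=1$, this holds since $Q\ge1$. For $\kappa<1$, Bernstein's inequality for the growth of polynomials gives
$M_U(\rho)\ge\|U_1\|_{[-r_0,r_0]}\ge(1+\sqrt2)^{-m}=n^{-o(1)}$. Also, $B^{1-\kappa}T^{2\kappa}=n^{o(1)}$. Hence,
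\eqref{eq:nondeg} follows from Lemma~\ref{lem:main} with $S=\max(\|U\|_I,1/n)$. The lemma applies in Case II as well,
because there $\kappa>0$ forces $\sigma\le L^{-6}$. Finally, $M_U(r_0)\le n^{o(1)}$ and $\ln r_0\ge c\ell$. By Jensen's
formula and \eqref{eq:nondeg}, $U$ has only $o(L/\ell)$ zeros in $J$.

\smallskip
{\it Step 3: test functions.} Put $u(x)=\hth_1+\hth_2x$ and take $x_0$ from Lemma~\ref{lem:sep} with $\theta'=\hth$. Let
$\Pi(x)=(x-x_0)\prod_l(x-x_l)$, where $x_l$ are the zeros of $U(u(x))$ in $[-A,A]$. By Step 2,
$M_\Pi(L^{1/q})\le n^{o(1)}$. Choose an integer $m'=O(L/\ell)$ larger than the degrees of $\Pi U$ and $\Pi V$, and define
$$
w(x)=\Big(\frac{\sin(xL^{-1/q})}{xL^{-1/q}}\Big)^{2m'},\qquad
\Phi=w\,\Pi\,(U\circ u),\qquad\Psi=w\,\Pi\,(V\circ u).
$$
The transforms $\Phi^*$ and $\Psi^*$ vanish outside the interval $|s|\le2m'L^{-1/q}=O(L^{1/b}/\ell)$, on which
$|f_\xi^*|\ge n^{-o(1)}$. Moreover, $|xL^{-1/q}|^jw(x)\le\min(1,L^{2/q}x^{-2})$ for $j<m'$. Cauchy's estimates and the
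Plancherel theorem yield $\|\Phi\|_\xi+\|\Psi\|_\xi\le n^{o(1)}T$. Also, $\|\Phi p_{\hth}+\Psi\|_{[-A,A]}\le n^{o(1)}B$.

On $[-A,A]$, the function $\Phi(p_\theta-p_{\hth})$ does not change sign, and $w\ge n^{-o(1)}$. By Lemma~\ref{lem:sep},
$$
\Big|\int\Phi(p_\theta-p_{\hth})f_X\Big|\ge n^{-o(1)}|\hth-\theta|\int\big|(x-x_0)\Pi(x)U(u(x))\big|f_X(x)\,dx .
$$
The last integral is at least $n^{-o(1)}$. Indeed, $f_X$ is bounded in $L^2$, so $\int\ln|x-\zeta|f_X(x)dx\ge-C$ for all
complex $\zeta$. The claim now follows from Jensen's inequality, \eqref{eq:nondeg}, and Lemma~\ref{lem:zeros}(i) with
$r=A+A^2$ and $N=m'\ln4$. Thus, Lemma~\ref{lem:upper} gives $|\hth-\theta|\le n^{o(1)}(B+\varepsilon_nT)$. By
\eqref{eq:eps}, $\hat\Delta_n\le n^{o(1)}(B^2+T^2/n)=n^{-2\kappa/(1+\kappa)+o(1)}$. \qed

\bigskip
\noindent{\bf Proof of Theorem \ref{th:parametric}.}
The bound $\Delta_n\ge c/n$ was obtained above. Suppose that $\sigma^\nu\le1/n$ for a fixed integer $\nu$. With
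$\tau=\hth_2\sigma$ in \eqref{eq:taylor}, put $U=(1+e^u)^\nu$ and $V=-UP_\nu$. Both functions are polynomials in $e^u$ with
bounded coefficients, and $\|UP+V\|_J\le C/n$. Define $w$ by $w^*(s)=\exp\{-(s/s_0)^{2j}\}$, where $j>b/2$ is an integer and
$s_0$ is so small that $w>0$ on $[-A,A]$. A shift of the contour shows that $e^{tx}w(x)$ is a Schwartz function with the
transform $w^*(s-it)$. Hence, $\Phi=(x-x_0)w\,(U\circ u)$ and $\Psi=(x-x_0)w\,(V\circ u)$ have bounded norms $\|\cdot\|_\xi$.
Since $\int(x-x_0)^2f_X\ge c$, Lemmas \ref{lem:upper} and \ref{lem:sep} give $|\hth-\theta|\le C(n^{-1}+\varepsilon_n)$, and so
$\hat\Delta_n\le C/n$.

Now suppose that $\ln(1/\sigma)=o(L)$ and $n\Delta_n\le C$ along a subsequence. Apply Lemma~\ref{lem:dual} with $\delta$ equal
to a large multiple of $n^{-1/2}$. Then $U$ and $V$ are bounded on compact sets, $S\ge c$, and
$\|UP+V\|_I\le n^{-1/2+o(1)}=O(\sigma^t)$ for every $t$. Replace $g$ by its restriction to $|s|\le\sigma^{-1/2}$, both in $P$ and
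in \eqref{eq:local}. By (A2), one still has $\|E\|_I=O(\sigma^t)$ for every $t$. The function $E=UP+V$ is now holomorphic and
bounded in the fixed domain $\{|u|<2\pi,\ |u\pm i\pi|>1/2\}$. By the two-constants theorem, \eqref{eq:local} is $O(\sigma^t)$ for
every $t$ when $z_j=\pm i\pi$. However, $M_U(10)\ge c$ by \eqref{eq:three}. Lemma~\ref{lem:zeros}(ii) with $r=10$ and $N=O(1)$ then
shows that one of these two integrals is at least $\sigma^C$, which is a contradiction. \qed

\subsection{Supplementary statements and their proofs}
\label{subsec:suppl}

The first part of the next lemma is a standard minimum modulus estimate.

\begin{lemma}\label{lem:zeros}
Let $U$ be entire, $M_U(r)=1$ and $M_U(4r)\le e^N$, where $N\ge1$.

(i) $U$ has at most $CN$ zeros $\zeta$ in the disc $|\zeta|<2r$, and
$$
|U(u)|\ge e^{-8N}\prod_\zeta\frac{|u-\zeta|}{3r},\qquad|u|\le r .
$$

(ii) Let $r\ge10$ and $0<\tau\le1$, and let $g_0$ be a bounded pdf that vanishes outside $[-1/\tau,1/\tau]$. Then, for some $j$
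with $|z_j|\le r/2$,
$$
\int\ln|U(z_j-\tau s)|\,g_0(s)\,ds\ge-CN\big\{1+r^{-1}\ln(r/\tau)\big\},
$$
where $C$ depends only on the bound for $g_0$.
\end{lemma}

\noindent{\bf Proof.}
(i) Take $u_0$ with $|u_0|\le r$ and $|U(u_0)|=1$. In the disc of radius $4r$, the Blaschke factor of each $\zeta$ is at most $2/3$
in modulus at $u_0$. Hence, there are at most $N/\ln(3/2)$ such zeros. Let $\mathcal B$ be their Blaschke product in the disc of
radius $2r$. The function $N-\ln|U/\mathcal B|$ is harmonic and nonnegative in that disc, and it is at most $N$ at $u_0$. By Harnack's
inequality, it is at most $9N$ for $|u|\le r$. For such $u$, each factor of $\mathcal B$ is at least $|u-\zeta|/(3r)$ in modulus.

(ii) For a fixed $\zeta$, add up the integrals $\int\ln(3r/|z_j-\tau s-\zeta|)g_0(s)ds$ over $|z_j|\le r/2$. The terms with
$|\Ima(z_j-\zeta)|\ge1$ contribute at most $\sum\ln(3r/|\Ima(z_j-\zeta)|)\le Cr$. There is at most one other term. It does not exceed
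$C\ln(r/\tau)$, since $|z_j-\tau s-\zeta|\ge|\tau s+\Rea\zeta|$ and $g_0$ is bounded. The number of terms is at least $cr$, so the claim
follows by averaging (i) over $j$. \qed

\begin{lemma}\label{lem:sep}
Let $\sigma$ be small enough. For any $\theta,\theta'\in\Theta$, there is $x_0\in[-A,A]$ such that, on $[-A,A]$, the function
$(x-x_0)(p_\theta-p_{\theta'})(x)$ does not change sign and
$$
|p_\theta(x)-p_{\theta'}(x)|\ge c\,|\theta-\theta'|\,|x-x_0| .
$$
\end{lemma}

\noindent{\bf Proof.}
Let $(\delta_1,\delta_2)=\theta-\theta'\ne0$ and $\lambda(x)=\int_0^1\Lambda'\big(\theta_1'+t\delta_1+(\theta_2'+t\delta_2)x\big)dt$. Put
$\lambda_j(x)=\EE\{(x+\eta)^j\lambda(x+\eta)\}$ and $v=\lambda_1/\lambda_0$. Then $p_\theta-p_{\theta'}=\lambda_0\varphi$, where
$\varphi=\delta_1+\delta_2v$. The functions $\lambda(x)$ and $x\lambda(x)$ have two derivatives that are bounded on $\RR$ uniformly in
$\theta,\theta'$, and $\lambda\ge c$ on $[-A,A]$. Since $\EE|\eta|\to0$, one has $\lambda_0\ge c$, $|v|\le C$ and $v'\ge1/2$ on $[-A,A]$.
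Thus, $\varphi$ is monotone. Let $x_0$ be its zero if there is one, and otherwise an endpoint at which $|\varphi|$ is minimal. The claim
follows from $|\varphi(x)|\ge|\varphi(x_0)|+|\delta_2||x-x_0|/2$ and $|\delta_1|\le|\varphi(x_0)|+C|\delta_2|$. \qed

\end{document}
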